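\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage{parskip}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\rd}{{\rm d}}
\newcommand{\Be}{B_{\rm e}}
\newcommand{\De}{D_{\rm e}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A direct proof of the Guiver--Logemann existence and blow-up theorem
for Lur'e systems with feedthrough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
Consider a Lur'e system with feedthrough matrix $D$ and a locally integrably
bounded Carath\'eodory nonlinearity $f$. Suppose that $I-Df(t,\cdot)$ is
radially unbounded, locally uniformly in $t$, and that the feedback values
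compatible with the output equation always form a nonempty convex set. Guiver
and Logemann proved that maximally defined solutions then exist for all initial
states and locally bounded inputs, and that the state diverges whenever such a
solution ends in finite time. We give a short proof of their theorem, with the
same hypotheses and conclusions, which uses neither differential inclusions nor
selection theorems. The feedback signal is taken as the unknown, and the output
equation is solved only approximately, by rational points. The one tool needed
from functional analysis is weak sequential compactness in $L^2$.

\textbf{Keywords.} Blow-up, existence of solutions, feedthrough, Lur'e systems,
weak convergence

\textbf{MSC (2020).} 34A09, 34A12, 93B52, 93C10.

\section{Introduction}

A Lur'e system consists of a linear control system in feedback with a static
nonlinearity. Such systems are the subject of absolute stability theory, for
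which we refer to \cite{blme,kh}. This paper concerns the forced system
\begin{subequations}\label{eq:lure}
\begin{align}
\dot x(t)&=Ax(t)+Bf(t,y(t))+\Be v(t),\label{eq:state}\\
y(t)&=Cx(t)+Df(t,y(t))+\De v(t),\label{eq:output}
\end{align}
\end{subequations}
with input $v$, state $x$ and output $y$. Writing $F_t(\xi):=\xi-Df(t,\xi)$, the
output equation becomes $F_t(y(t))=Cx(t)+\De v(t)$. When the feedthrough $D$ is
non-zero, this equation may have no solution or many, and two questions arise.
\begin{itemize}
\item[(a)] Does \eqref{eq:lure} have a solution for each input and each initial
condition?
\item[(b)] Must a solution which cannot be continued past a finite time blow up?
\end{itemize}

Well-posedness for particular time-independent nonlinearities is treated in
\cite[Lemma 3.94]{blme} and \cite{zt}, and set-valued nonlinearities are studied
by monotonicity methods in \cite{bg}. A general theory for \eqref{eq:lure} is due
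to Guiver and Logemann \cite{gl}.\footnote{Statement numbers and comparisons
refer to the arXiv version of \cite{gl}.} Their main result,
\cite[Theorem 4.10]{gl}, answers (a) and (b) affirmatively if $f$ is locally
integrably bounded, $F_t$ is radially unbounded, locally uniformly in $t$, and
the sets $f(t,F_t^{-1}(\zeta))$, $\zeta\in{\rm im}\,(C,\De)$, are nonempty and
convex. It is restated below as Theorem~\ref{thm:main}.

The proof in \cite{gl}, the only one we know of, replaces \eqref{eq:lure} by a
differential inclusion for $x$. It establishes the upper semicontinuity of
$F_t^{-1}$ and draws on four results of set-valued analysis: a measurability
theorem for inverse images \cite[Theorem 8.2.9]{af}, the measurable selection
theorem \cite[Proposition 3.2]{de}, an existence and continuation theorem for
differential inclusions \cite[Corollary 5.2]{de} and, to recover $y$ from $x$,
Filippov's selection theorem \cite[Theorem 2.3.13]{vi}.

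Two observations allow us to do without all of these.
\begin{itemize}
\item The feedback signal $u(t)=f(t,y(t))$ determines $x$, and then
$y=Cx+Du+\De v$, by explicit formulae. If we solve for $u$, no output remains to
be selected.
\item Approximations to $u$ need not satisfy the output equation exactly. The
approximate solutions of that equation form an open set, so we may take its first
rational point, and this choice is visibly measurable in $t$.
\end{itemize}
A single weak limit then produces a solution which lasts until time or state
reaches any prescribed bound. Both (a) and (b) follow quickly.

The devices used to carry this out are classical. We use Tonelli's delay method,
as in the proof of Carath\'eodory's existence theorem in \cite[Chapter 2]{cl}.
Picking the first suitable point of a dense sequence is the opening step in the
proof of the selection theorem of Kuratowski and Ryll-Nardzewski \cite{krn}.
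Combining weak limits with convexity is standard for differential inclusions
\cite{da,de}, and Pang and Stewart \cite{ps} take weak limits of the algebraic
variable in time-stepping schemes for differential variational inequalities. The
crossing estimate in our answer to (b) also appears in \cite{gl}. Our
contribution is the direct argument assembled from these devices.

Section~\ref{sec:prelim} proves a compactness lemma and
Section~\ref{sec:concepts} fixes the solution concepts. The theorem is proved in
Section~\ref{sec:main}, where we also deduce the forward completeness and
uniqueness criteria of \cite[Corollary 4.16 and Theorem 4.4]{gl}.

\section{Preliminaries}\label{sec:prelim}

Vectors carry the Euclidean norm and matrices the induced norm. Measurability is
meant in the sense of Lebesgue. Besides basic integration theory, we use two
textbook facts. A bounded sequence in $L^2$ has a weakly convergent subsequence.
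A point $a\in\R^m$ lies in the convex hull of a nonempty compact set $L$ if
$\langle q,a\rangle\leq\max_{\eta\in L}\langle q,\eta\rangle$ for all $q\in\R^m$.

The next lemma is known (compare \cite{ar}). We prove it to keep the paper
self-contained.

\begin{lemma}\label{lem:weak}
Let $J$ be a compact interval, let $\varphi\in L^1(J,\R_+)$ and let
$u_k:J\to\R^m$, $k\in\N$, be measurable with $\|u_k\|\leq\varphi$ on $J$. There
exist $u\in L^1(J,\R^m)$ and a subsequence along which the following hold.
\begin{itemize}
\item[\bf(1)] $\int_JGu_k\to\int_JGu$ for every bounded measurable matrix
function $G$ with $m$ columns.
\item[\bf(2)] For almost every $t\in J$, the point $u(t)$ lies in the convex hull
of the set $L(t)$ of cluster points of $(u_k(t))_k$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\varphi\geq1$. The functions $u_k/\sqrt\varphi$ are bounded
in $L^2$, so a subsequence converges weakly to some $w\in L^2$. As
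$\sqrt\varphi\in L^2$, the function $u:=\sqrt\varphi\,w$ is integrable and (1)
holds.

For $q\in\Q^m$ and $N\in\N$, the function
$g:=\sup_{k\geq N}\langle q,u_k\rangle$ is integrable. The set $E$ on which
$\langle q,u\rangle>g$ is null, because
$\int_E\langle q,u\rangle=\lim_k\int_E\langle q,u_k\rangle\leq\int_Eg$. Hence,
for $t$ outside a countable union of null sets,
\[
\langle q,u(t)\rangle\leq\limsup_k\langle q,u_k(t)\rangle
=\max_{\eta\in L(t)}\langle q,\eta\rangle\quad\forall\,q\in\Q^m .
\]
The set $L(t)$ is nonempty and compact, so the inequality extends by continuity
to all $q\in\R^m$. This gives (2).
\end{proof}

\section{Lur'e systems with feedthrough: solution concepts}\label{sec:concepts}

In \eqref{eq:lure}, the signals $v$, $x$ and $y$ take values in
$\R^{m_{\rm e}}$, $\R^n$ and $\R^p$, and the matrices are real and of compatible
sizes. The nonlinearity $f:\R_+\times\R^p\to\R^m$ is a \emph{Carath\'eodory
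function}: it is measurable in $t$ for fixed $\xi$ and continuous in $\xi$ for
fixed $t$. We write $f\circ y$ for $t\mapsto f(t,y(t))$. Inputs $v$ belong to
$L^\infty_{\rm loc}(\R_+,\R^{m_{\rm e}})$, and we always choose a representative
which is bounded on bounded intervals.

Given $v$, a pair $(x,y)$ is a \emph{solution} on a compact interval
$J\subset\R_+$ if $x$ is absolutely continuous, $y$ and $f\circ y$ are
integrable, and \eqref{eq:lure} holds almost everywhere on $J$. Solutions on
adjacent intervals concatenate to a solution if their states agree at the common
endpoint.

The remaining terminology is that of \cite{gl}. For $0\leq t_0<\tau\leq\infty$,
a \emph{pre-trajectory} on $[t_0,\tau)$ is a triple $(v,x,y)$ such that $(x,y)$
is a solution on each compact subinterval. It is \emph{maximally defined} if
$(x,y)$ is not the restriction of a pre-trajectory with the same input on a
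longer interval $[t_0,\tau')$. The system is \emph{forward complete} if
$\tau=\infty$ for every maximally defined pre-trajectory. It has the
\emph{blow-up property} if every maximally defined pre-trajectory with
$\tau<\infty$ satisfies
\[
\limsup_{t\uparrow\tau}\|x(t)\|
+\int_{t_0}^\tau\big(\|y(t)\|+\|f(t,y(t))\|\big)\,\rd t=\infty .
\]
It has the \emph{uniqueness property} if any two pre-trajectories with the same
input, initial time and initial state agree almost everywhere on their common
domain.

\section{Lur'e systems with feedthrough: existence and blow-up}\label{sec:main}

We treat the general case first and then specialise to invertible maps
$F_t=I-Df(t,\cdot)$.

\subsection{$F_t$ not necessarily invertible}

Let $F_t^{-1}(\zeta)$ denote the set $\{\xi\in\R^p:F_t(\xi)=\zeta\}$. The
hypotheses of \cite[Theorem 4.10]{gl} are as follows.
\begin{itemize}
\item[\bf(A1)] $F_t^{-1}(\zeta)\neq\emptyset$ for all $t\geq0$ and
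$\zeta\in{\rm im}\,(C,\De)$.
\item[\bf(A2)] $\|F_t(\xi)\|\to\infty$ as $\|\xi\|\to\infty$, uniformly for $t$
in each compact subset of $\R_+$.
\item[\bf(A3)] $f(t,F_t^{-1}(\zeta))$ is convex for all $t\geq0$ and
$\zeta\in{\rm im}\,(C,\De)$.
\item[\bf(A4)] Each compact $K\subset\R^p$ admits
$\varphi\in L^1_{\rm loc}(\R_+,\R_+)$ with $\|f(t,\xi)\|\leq\varphi(t)$ on
$\R_+\times K$.
\end{itemize}

\begin{theorem}[Guiver and Logemann]\label{thm:main}
Suppose that {\rm(A1)--(A4)} hold, and let
$v\in L^\infty_{\rm loc}(\R_+,\R^{m_{\rm e}})$ and $t_0\geq0$.
\begin{itemize}
\item[\bf(1)] For each $x^0\in\R^n$, there is a maximally defined pre-trajectory
$(v,x,y)$ with initial time $t_0$ and $x(t_0)=x^0$.
\item[\bf(2)] Every maximally defined pre-trajectory $(v,x,y)$ on $[t_0,\tau)$
with $\tau<\infty$ satisfies
\[
\lim_{t\uparrow\tau}\|x(t)\|=\infty,\qquad
\int_{t_0}^\tau\|Bf(t,y(t))\|\,\rd t=\infty,\qquad
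y\notin L^\infty([t_0,\tau),\R^p).
\]
Hence the blow-up property holds.
\end{itemize}
\end{theorem}

We first record a bound. For each $R>0$, there exist $\sigma>0$ and
$\varphi\in L^1_{\rm loc}(\R_+,\R_+)$ such that, whenever $t\in[0,R]$ and
$\|z\|\leq R$,
\begin{equation}\label{eq:bound}
\|F_t(\xi)-Cz-\De v(t)\|\leq1\quad\Longrightarrow\quad
\|\xi\|\leq\sigma\ \text{ and }\ \|f(t,\xi)\|\leq\varphi(t).
\end{equation}
Indeed, the premise bounds $\|F_t(\xi)\|$ independently of $t$, $z$ and $\xi$.
Thus (A2) supplies $\sigma$, and then (A4) supplies $\varphi$.

The main step is the following lemma.

\begin{lemma}\label{lem:exit}
Under the hypotheses of Theorem~\ref{thm:main}, let $x^0\in\R^n$ and
$R>\max\{t_0,\|x^0\|\}$. There exist $t_1>t_0$ and a solution $(x,y)$ on
$[t_0,t_1]$ with $x(t_0)=x^0$ and $\max\{t_1,\|x(t_1)\|\}=R$.
\end{lemma}

\begin{proof}
Put $J:=[t_0,R]$ and take $\sigma$ and $\varphi$ from \eqref{eq:bound}. Let
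$\pi(z):=z/\max\{1,\|z\|/R\}$ be the retraction onto the closed ball of radius
$R$, and enumerate $\Q^p$ as $\xi_1,\xi_2,\ldots$

\emph{Step 1: approximation.} For $k\geq1$ and $t\in J$, set
$\theta_k(t):=\max\{t_0,t-1/k\}$ and
\begin{align}
x_k(t)&:=e^{A(t-t_0)}x^0+\int_{t_0}^{\theta_k(t)}
e^{A(t-s)}\big(Bu_k(s)+\Be v(s)\big)\,\rd s,\label{eq:xk}\\
y_k(t)&:=\text{the first $\xi_j$ such that }
\|F_t(\xi_j)-C\pi(x_k(t))-\De v(t)\|<1/k,\label{eq:yk}\\
u_k(t)&:=f(t,y_k(t)).\notag
\end{align}
These formulae define the three functions successively on consecutive intervals
of length at most $1/k$. Indeed, on each such interval, \eqref{eq:xk} involves
$u_k$ only on the preceding ones and yields a continuous $x_k$. A point $\xi_j$
as in \eqref{eq:yk} exists by (A1) and the continuity of $F_t$. For each $j$, the
set $E_j$ of times at which $\xi_j$ satisfies the inequality in \eqref{eq:yk} is
measurable, and $u_k=f(\cdot,\xi_j)$ on $E_j\setminus\bigcup_{i<j}E_i$. So $u_k$
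is measurable. Finally, \eqref{eq:bound} gives
\[
\|y_k(t)\|\leq\sigma\quad\text{and}\quad\|u_k(t)\|\leq\varphi(t).
\]
In particular, $u_k$ is integrable and the construction can proceed to the next
interval.

\emph{Step 2: passage to the limit.} Let $u$ be given by Lemma~\ref{lem:weak},
and let $k$ run through the corresponding subsequence from now on. On $J$, define
\[
x(t):=e^{A(t-t_0)}x^0+\int_{t_0}^te^{A(t-s)}\big(Bu(s)+\Be v(s)\big)\,\rd s,
\qquad y:=Cx+Du+\De v.
\]
Then $x$ is absolutely continuous, $\dot x=Ax+Bu+\Be v$ almost everywhere, and
$y$ is integrable. Replacing $\theta_k(t)$ by $t$ in \eqref{eq:xk} causes an
error of at most a constant times $\int_{\theta_k(t)}^t(1+\varphi)$, which tends
to zero. Therefore Lemma~\ref{lem:weak}(1) gives $x_k(t)\to x(t)$ for every
$t\in J$.

Let $t_1\in(t_0,R]$ be the first time at which $\max\{t,\|x(t)\|\}=R$. It remains
to show that $u=f\circ y$ almost everywhere on $[t_0,t_1]$.

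\emph{Step 3: closing the loop.} Fix $t\in[t_0,t_1]$ at which
Lemma~\ref{lem:weak}(2) holds. Since $\pi(x(t))=x(t)$, it follows from
\eqref{eq:yk} that
\[
F_t(y_k(t))\to\zeta:=Cx(t)+\De v(t).
\]
The sequence $(y_k(t))_k$ is bounded and, by continuity of $F_t$, its cluster
points lie in $F_t^{-1}(\zeta)$. Hence every cluster point of
$u_k(t)=f(t,y_k(t))$ lies in $f(t,F_t^{-1}(\zeta))$. This set is convex by (A3),
so it contains $u(t)$. Thus $u(t)=f(t,\xi)$ for some $\xi$ with
$\xi-Df(t,\xi)=\zeta$. But then
\[
\xi=\zeta+Du(t)=y(t),
\]
and so $u(t)=f(t,y(t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Put $R_j:=\max\{t_0,\|x^0\|\}+j$. Apply Lemma~\ref{lem:exit} with
$R=R_1,R_2,\ldots$, each time starting from the time and state just reached.
Concatenation gives times $t_0<t_1<\cdots$ and a pre-trajectory on $[t_0,\tau)$,
where $\tau:=\lim_jt_j$, such that $\max\{t_j,\|x(t_j)\|\}=R_j$. Either
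$\tau=\infty$ or $\|x(t_j)\|\to\infty$. In both cases the pre-trajectory is
maximally defined.

(2) Suppose that $\|x(t)\|\not\to\infty$ as $t\uparrow\tau$, and choose $R>\tau$
with $\liminf_{t\uparrow\tau}\|x(t)\|<R-1$. By \eqref{eq:lure} and
\eqref{eq:bound}, at almost every $t$ with $\|x(t)\|\leq R$ we have
\begin{equation}\label{eq:apriori}
\|y(t)\|\leq\sigma,\qquad\|f(t,y(t))\|\leq\varphi(t),\qquad
\|\dot x(t)\|\leq\psi(t),
\end{equation}
where $\psi:=\|A\|R+\|B\|\varphi+\|\Be v\|$ is integrable on $[t_0,\tau]$. Pick
$s\in[t_0,\tau)$ with $\|x(s)\|<R-1$ and $\int_s^\tau\psi<1$. At a first time
$t\in(s,\tau)$ with $\|x(t)\|=R$, we would have
\[
1<\|x(t)-x(s)\|\leq\int_s^t\psi<1.
\]
So there is no such time, and \eqref{eq:apriori} holds almost everywhere on
$[s,\tau)$. Consequently, $y$, $f\circ y$ and $\dot x$ are integrable up to
$\tau$, and $(x,y)$ extends to a solution on $[t_0,\tau]$. Lemma~\ref{lem:exit},
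started at $(\tau,x(\tau))$, continues it beyond $\tau$, contrary to maximality.

Thus $\|x(t)\|\to\infty$. By the variation-of-parameters formula for
\eqref{eq:state}, $B(f\circ y)$ is then not integrable on $[t_0,\tau)$. By (A4),
it follows that $y$ is not essentially bounded.
\end{proof}

This completes the proof of the theorem. The next example shows that the theorem
contains the classical existence result for autonomous upper semicontinuous
differential inclusions with compact convex values. A proof which quotes
existence for differential inclusions therefore quotes a substantial part of the
theorem itself.

\begin{example}
Let $H$ assign a nonempty convex set $H(z)\subset\R^n$ to each $z\in\R^n$. Assume
that $H$ is bounded on bounded sets and has closed graph $\Gamma$. Fix a unit
vector $b\in\R^n$, write $\xi=(\xi',\xi'')\in\R^n\times\R^n$, and take $A=0$,
$B=I$, $\Be=0$, $\De=0$,
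\[
C=\begin{pmatrix}I\\0\end{pmatrix},\qquad
D=\begin{pmatrix}0\\I\end{pmatrix},\qquad
f(t,\xi)=\xi''-{\rm dist}(\xi,\Gamma)\,b.
\]
Then $F_t(\xi)=(\xi',{\rm dist}(\xi,\Gamma)\,b)$ and $f(t,F_t^{-1}(z,0))=H(z)$,
which gives (A1) and (A3). If $\|F_t(\xi)\|\leq r$, then $\xi$ is within distance
$r$ of the bounded set $\{\eta\in\Gamma:\|\eta'\|\leq2r\}$, which gives (A2).
Assumption (A4) is clear. System \eqref{eq:lure} now says precisely that
$y=(x,\dot x)$ and $\dot x\in H(x)$.\hfill$\Diamond$
\end{example}

We next recover the forward completeness criterion \cite[Corollary 4.16]{gl}.

\begin{corollary}
Suppose that {\rm(A1)}, {\rm(A3)} and {\rm(A4)} hold. Suppose also that each
compact $T\subset\R_+$ admits $\rho,c>0$ with $c\|D\|<1$ such that, for almost
every $t\in T$, we have $\|f(t,\xi)\|\leq c\|\xi\|$ whenever $\|\xi\|\geq\rho$.
Then the conclusions of Theorem~\ref{thm:main} hold and \eqref{eq:lure} is
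forward complete.
\end{corollary}

\begin{proof}
Redefine $f(t,\cdot)$ to be zero on the exceptional null sets belonging to
$T=[0,N]$, $N\in\N$. This preserves the pre-trajectories and (A1), (A3), (A4).
Now (A2) holds as well, since $\|F_t(\xi)\|\geq(1-c\|D\|)\|\xi\|$ for $t\in[0,N]$
and $\|\xi\|\geq\rho$. So Theorem~\ref{thm:main} applies.

Let $(v,x,y)$ be a pre-trajectory on a bounded interval. On that interval,
$\|f(t,\xi)\|\leq\varphi(t)+c\|\xi\|$ for all $\xi$, with $\varphi$ integrable
and $c\|D\|<1$. By \eqref{eq:output},
\[
(1-c\|D\|)\,\|f\circ y\|\leq\varphi+c\,\|Cx+\De v\|\quad\text{a.e.}
\]
Gronwall's lemma, applied to \eqref{eq:state}, shows that $x$ is bounded. By
Theorem~\ref{thm:main}(2), the pre-trajectory is not maximally defined.
\end{proof}

\subsection{$F_t$ invertible for all $t$}

If every $F_t$ is bijective, then (A1) and (A3) hold trivially. To check
bijectivity we follow \cite{gl} and quote the global inversion theorem: a
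continuous, locally injective and radially unbounded map $\R^p\to\R^p$ is a
homeomorphism. This is Brouwer's invariance of domain combined with
\cite[Chapter 3, Theorem 1.8]{ap}, and it plays no part in the proof of
Theorem~\ref{thm:main}. The two statements below are
\cite[Theorems 4.1 and 4.4]{gl}.

\begin{corollary}
Suppose that {\rm(A2)} holds.
\begin{itemize}
\item[\bf(1)] If {\rm(A4)} holds and every $F_t$ is locally injective, then the
conclusions of Theorem~\ref{thm:main} hold.
\item[\bf(2)] Let $f(\cdot,\xi_0)$ be locally integrable for some
$\xi_0\in\R^p$. Suppose that any compact sets $T\subset\R_+$ and $K\subset\R^p$
admit $\lambda\in L^1_{\rm loc}(\R_+,\R_+)$ and $\varepsilon>0$ such that, for
all $\xi,\eta\in K$,
\begin{alignat*}{2}
\|f(t,\xi)-f(t,\eta)\|&\leq\lambda(t)\|\xi-\eta\|&\quad&\forall\,t\geq0,\\
\|F_t(\xi)-F_t(\eta)\|&\geq\varepsilon\|\xi-\eta\|&&\forall\,t\in T.
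\end{alignat*}
Then the conclusions of Theorem~\ref{thm:main} and the uniqueness property hold.
\end{itemize}
\end{corollary}

\begin{proof}
(1) Each $F_t$ is bijective by the global inversion theorem, so
Theorem~\ref{thm:main} applies.

(2) The first inequality, used with $\xi_0\in K$, gives (A4), and the second
makes each $F_t$ injective. So (1) applies. Let $(x,y)$ and $(\tilde x,\tilde y)$
be solutions on $T=[t_0,t_1]$ with the same input and initial state. By
\eqref{eq:bound}, both outputs lie almost everywhere in a compact set $K$.
Subtracting the output equations gives
$\varepsilon\|y-\tilde y\|\leq\|C\|\,\|x-\tilde x\|$, and therefore
\[
\|\dot x-\dot{\tilde x}\|
\leq\big(\|A\|+\|B\|\,\|C\|\,\lambda/\varepsilon\big)\|x-\tilde x\|
\quad\text{a.e.\ on }T.
\]
Gronwall's lemma yields $x=\tilde x$, and hence $y=\tilde y$ almost everywhere.
\end{proof}

\end{document}
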